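\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\acc}{I_{\mathrm{acc}}}

\begin{document}

\title{Monotonicity of quantum relative entropy and accessible information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By monotonicity of relative entropy, a measurement extracts at most the Holevo
information from an ensemble. Because of locking, it may extract far less. We
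prove a remainder term showing that, for ensembles of pure states, locked
information cannot be broadcast. If a channel leaves two receivers with
conditional entropies at most $h\geq1$ about the label, then one measurement of
the channel input confines the label, with error probability $\delta$, to a
list of size $\exp O(h^{2}/\delta^{2})$. No dimension enters, and no such bound
holds for a single receiver. For $N$ pure states, the accessible information is
then within $O(h\sqrt{\log N})$ of the entropy of the label. We deduce
uncertainty relations with two quantum memories for any number of bases, and a
remainder term for strong subadditivity on maximally correlated states. Both
lose a factor $O(\sqrt{\log d})$ in dimension $d$. For mixed states our bound
contains an additional entanglement term.

For arbitrary states we obtain a second remainder term, for monotonicity under
partial trace. It involves a R\'{e}nyi divergence of order $\alpha>1$ after a
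measurement that depends only on $\alpha$ and the reference state. It comes
from a refinement of concavity of conditional entropy, but the matching
refinement of strong subadditivity is false.
\end{abstract}

\section{Introduction}

For density operators with $\supp(\rho)\subseteq\supp(\sigma)$, the relative
entropy is $D(\rho\Vert\sigma)\equiv\Tr\{\rho[\log\rho-\log\sigma]\}$.
Throughout, Hilbert spaces are finite-dimensional and logarithms are natural.
Discarding a system cannot increase this quantity \cite{LR73,Lin75}:
\begin{equation}
D(\rho_{AB}\Vert\sigma_{AB})\geq D(\rho_{A}\Vert\sigma_{A}).\label{eq:mono}
\end{equation}
This belongs to a circle of equivalent inequalities, which includes
monotonicity under channels, concavity of conditional entropy and strong
subadditivity. One consequence is Holevo's bound. If a label $X$ is encoded
into a system $S$ by an ensemble $\{p_{x},\rho^{x}\}$ with average $\sigma$,
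then
\begin{equation}
\acc\equiv\max I(X;Z)\leq I(X;S)=\sum_{x}p_{x}D(\rho^{x}\Vert\sigma),
\end{equation}
where the maximum is over measurements of $S$ with outcome $Z$.

Building on work of Fawzi and Renner \cite{FR15}, Berta, Lemm and Wilde
\cite{BLW15} added to \eqref{eq:mono} a remainder term given by the fidelity of
a rotated Petz recovery map. They also showed that conjectured refinements in
terms of the Petz map itself propagate around the whole circle. Explicit
recovery maps followed \cite{W15,JRSWW18,SBT17}, and the logarithmic fidelity
bound for the unrotated map was disproved in \cite{Bha23}. These results
describe what one receiver can do after losing little information.

With two receivers one expects a stronger conclusion. For a channel
$\mathcal{N}_{S\rightarrow AB}$, set
\begin{equation}
\Delta_{A}\equiv I(X;S)-I(X;A),\qquad\Delta_{B}\equiv I(X;S)-I(X;B).
\end{equation}
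If both losses vanish, then the states commute by the no-broadcasting theorem
\cite{BCFJS96,PHH08}, and so all of $I(X;S)$ is accessible. Quantitative limits
on broadcasting were derived from recoverability in \cite{LW17,Pia16}. The
comparisons between receivers and measurements in \cite{BPH15,Pia16,QR21}
require a number of receivers that grows with the dimension.

Beyond very small losses, the obstacle is \emph{locking}. Let $X$ be uniform on
the vectors of $k$ orthonormal bases of $\mathbb{C}^{d}$, so that
$I(X;S)=\log d$ and $H(X|S)=\log k$. Two mutually unbiased bases give
$\acc=\frac{1}{2}\log d$ \cite{DHLST04}. One can even have
$\acc\leq\varepsilon\log d+O(1)$ with $k$ depending only on $\varepsilon$
\cite{FHS13}. Nevertheless, measuring in one of the $k$ bases at random and
preparing the result has fidelity at least $1/k$. A remainder term $-\log F$
built from the best measure-and-prepare map therefore stays below $\log k$,
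however much information is inaccessible.

Our main contribution, Theorem~\ref{thm:main}, is a dimension-free remainder
term that does detect locked information. For every ensemble of pure states and
every $\delta>0$, it gives a measurement of $S$ that outputs a list containing
$X$ with probability at least $1-\delta$, where
\begin{equation}
\log(\text{list size})\leq\frac{4\,[H(X|A)+H(X|B)]}{\delta}
+\frac{64\,H(X|A)\,H(X|B)}{\delta^{2}}.\label{eq:intro-list}
\end{equation}
The examples above, with $A=S$, show that $H(X|A)$ alone gives no such bound.
For pure states in dimension $d$ with maximally mixed average, we obtain
\begin{equation}
I(X;S)-\acc\leq2(\Delta_{A}+\Delta_{B})+4\sqrt{\Delta_{A}\Delta_{B}\log d}+1.
\label{eq:intro-acc}
\end{equation}
Thus, if such an ensemble on $n$ qubits reaches two receivers with losses
$o(\sqrt{n})$, then all but $o(n)$ of its information is accessible. For
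particular ensembles, such as two conjugate bases, stronger bounds follow from
uncertainty relations \cite{CW05}. Here we assume nothing about the overlaps of
the states. Indeed, the theorem produces uncertainty relations with two quantum
memories for arbitrary families of bases (Corollary~\ref{cor:ur}). It also
bounds the conditional mutual information of maximally correlated states from
below by their entanglement of formation, up to a factor $O(\sqrt{\log d})$ and
an additive constant (Corollary~\ref{cor:ssa}).

For mixed ensembles, Theorem~\ref{thm:main} has an additional term, which is at
most the average entropy of the states. Our second contribution,
Theorem~\ref{thm:pt}, has no such term. For each $\sigma_{AB}$ and $\alpha>1$
there is one measurement $\mathcal{M}$ of $AB$ such that every $\rho_{AB}$
supported in $\supp(\sigma_{AB})$ satisfies
\begin{equation}
D(\rho_{AB}\Vert\sigma_{AB})-D(\rho_{A}\Vert\sigma_{A})\geq
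\frac{\alpha-1}{\alpha}\Big[D(\rho_{B}\Vert\sigma_{B})
-D_{\alpha}\big(\mathcal{M}(\rho_{AB})\Vert\mathcal{M}(\sigma_{AB})\big)\Big].
\label{eq:pt}
\end{equation}
Here $D_{\alpha}(P\Vert Q)\equiv\frac{1}{\alpha-1}\log\int(dP/dQ)^{\alpha}dQ$.
We reach \eqref{eq:pt} from concavity of conditional entropy by
differentiation, the route taken in \cite{LR73,BLW15}. This time the circle
does not close: the corresponding form of strong subadditivity fails
(Proposition~\ref{prop:fail}).

Section~\ref{sec:witness} describes optimal measurements by a dual operator.
Sections~\ref{sec:main} and~\ref{sec:cons} contain the main theorem and its
consequences, and Sections~\ref{sec:pt} and~\ref{sec:fail} treat \eqref{eq:pt}.
The appendix states the two standard interpolation results that we use.

\section{Measurement witnesses}\label{sec:witness}

Powers and logarithms of a positive semi-definite operator $Y$ are taken on its
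support, so that $Y^{0}$ is the support projection. Fix a finite ensemble
$\{p_{x},\rho^{x}\}$ on $S$, with all $p_{x}>0$ and average $\sigma$. Fix also
real numbers $r_{x}$, and put $\bar{r}\equiv\sum_{x}p_{x}r_{x}$. A measurement
of $S$ gives a joint distribution $P(x,z)$. For $s>0$ define
\begin{equation}
\ell(x,z)\equiv r_{x}-\log\frac{P(z|x)}{P(z)},\qquad
L_{s}\equiv-\frac{1}{s}\log\E\,e^{-s\ell(X,Z)}.
\end{equation}
So $\ell$ is the amount by which the information gained falls short of $r_{x}$,
and $\E\,\ell=\bar{r}-I(X;Z)$. We call $r$ \emph{admissible} if
$\rho^{x}\leq e^{r_{x}}\sigma$ for all $x$. In that case $\ell\geq0$ and
$\bar{r}\geq I(X;S)$. The choice $r_{x}=-\log p_{x}$ is always admissible and
gives $\ell=-\log P(x|z)$. If $\sigma=I/d$, then $r_{x}=\log d$ is admissible.

Let $T_{x}\in K_{x}\otimes S$ purify $\rho^{x}$, with
$\dim K_{x}=\operatorname{rank}\rho^{x}$. Let $K\equiv\bigoplus_{x}K_{x}$, let
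$P_{x}$ project onto $K_{x}$, and define
\begin{equation}
T\equiv\sum_{x}\sqrt{p_{x}}\,T_{x},\quad
\tau\equiv\Tr_{S}|T\rangle\langle T|,\quad
\hat{\tau}\equiv\sum_{x}P_{x}\tau P_{x},\quad
G\equiv\sum_{x}p_{x}e^{r_{x}}P_{x}.
\end{equation}
Write $\Pi\equiv\tau^{0}$. The vectors in the range of $\Pi$ are those of the
form $w=\langle\phi|T\rangle$ with $\phi\in\supp(\sigma)$, and they satisfy
\[
\Vert P_{x}w\Vert^{2}=p_{x}\langle\phi|\rho^{x}|\phi\rangle,\qquad
\Vert w\Vert^{2}=\langle\phi|\sigma|\phi\rangle.
\]
By the Schmidt decomposition of $T$, every decomposition
$\tau=\sum_{z}|w_{z}\rangle\langle w_{z}|$ arises from a rank-one measurement
on $\supp(\sigma)$, for which $P(x,z)=\Vert P_{x}w_{z}\Vert^{2}$ \cite{HJW93}.
We also have the operator norm bounds
\begin{align}
\Vert\tau^{1/2}\hat{\tau}^{-1/2}P_{x}\Vert & =1,\label{eq:isom}\\
\Vert\Pi G^{-1/2}P_{x}\Vert & \leq1\quad\text{if $r$ is admissible.}
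\label{eq:adm}
\end{align}
The first holds because
$P_{x}\hat{\tau}^{-1/2}\tau\hat{\tau}^{-1/2}P_{x}=P_{x}$. The second follows
from the formulas for $\Vert P_{x}w\Vert$ and $\Vert w\Vert$.

For $w\in K$, let $\Vert w\Vert_{(q)}$ be the $\ell_{q}$ norm of the sequence
$(\Vert P_{x}w\Vert)_{x}$. From now on
\[
\alpha\equiv1+s,\qquad\gamma\equiv1-\frac{1}{\alpha},\qquad
\kappa\equiv\frac{2}{1+\gamma},
\]
so that $\kappa\in(1,2)$ is the exponent conjugate to $2\alpha$.

\begin{lemma}\label{lem:witness}
There are a rank-one measurement on $\supp(\sigma)$ with finitely many
outcomes, and an operator $\Lambda\geq0$ on $K$ with support projection $\Pi$,
such that
\begin{align}
\gamma L_{s} & \leq-\Tr\{\tau\log\Lambda\},\label{eq:wit1}\\
\Vert\Lambda^{-1/2}G^{-\gamma/2}w\Vert & \leq\Vert w\Vert_{(\kappa)}
\qquad\text{for all }w\in K.\label{eq:wit2}
\end{align}
\end{lemma}

\begin{proof}
Put $\varphi(w)\equiv\Vert G^{-\gamma/2}w\Vert_{(2\alpha)}^{2}$. For
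$\omega\geq0$ supported in the range of $\Pi$, let $V(\omega)$ be the maximum
of $\sum_{z}\varphi(w_{z})$ over finite decompositions
$\omega=\sum_{z}|w_{z}\rangle\langle w_{z}|$. The maximum exists because the
convex hull of a compact set in finite dimensions is compact. The function $V$
is concave and positively homogeneous, and $\tau$ lies in the relative interior
of its domain. A supergradient $\Lambda$ at $\tau$ therefore satisfies
$V(\omega)\leq\Tr\{\Lambda\omega\}$, with equality at $\omega=\tau$. In
particular, $\varphi(w)\leq\langle w|\Lambda|w\rangle$ on the range of $\Pi$.
So $\Lambda$ is positive definite there, and
$\Vert G^{-\gamma/2}\Lambda^{-1/2}v\Vert_{(2\alpha)}\leq\Vert v\Vert$ for all
$v\in K$. Taking adjoints gives \eqref{eq:wit2}.

Choose the measurement attaining $V(\tau)$. By Jensen's inequality,
\[
\Tr\{\tau\Lambda\}=\sum_{z}P(z)\Big(\sum_{x}P(x|z)e^{-s\ell(x,z)}\Big)^{1/\alpha}
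\leq\big(\E\,e^{-s\ell}\big)^{1/\alpha}=e^{-\gamma L_{s}}.
\]
Since $\Tr\{\tau\log\Lambda\}\leq\log\Tr\{\tau\Lambda\}$, this proves
\eqref{eq:wit1}.
\end{proof}

Now let $\mathcal{N}_{S\rightarrow AB}$ be a channel, and define
\begin{equation}
\Gamma_{B}\equiv\bar{r}-I(X;B).
\end{equation}
For $r_{x}=-\log p_{x}$ this equals $H(X|B)$. For pure states with $\sigma=I/d$
and $r_{x}=\log d$ it equals $\Delta_{B}$.

In the proofs we dilate $\mathcal{N}$ to an isometry and give its environment
to $A$. This cannot increase $\Delta_{A}$ and does not change the state of
$KB$. We then regard $T$ as a vector in $K\otimes A\otimes B$. Put
$\Omega_{A}\equiv\sum_{x}P_{x}\otimes p_{x}\rho_{A}^{x}$, define $\Omega_{B}$
likewise, and write $\langle Y\rangle\equiv\langle T|Y|T\rangle$. The operators
$\tau$ and $\hat{\tau}$ have entropies $H(S)$ and $H(XS)$, and so
\begin{align}
\langle\log\tau-\log\hat{\tau}+\log\Omega_{A}-\log\sigma_{A}\rangle
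& =H(X|S)-H(X|A)=-\Delta_{A},\label{eq:derA}\\
\langle-\log G+\log\Omega_{B}-\log\sigma_{B}\rangle
& =H(X)-\bar{r}-H(X|B)=-\Gamma_{B}.\label{eq:derB}
\end{align}
The support projections of $\Lambda$ and of all the operators in these two
lines fix $T$. For such operators $Y_{i}$ and real numbers $c_{i}$, the product
rule gives
\begin{equation}
\frac{d}{d\zeta}\Big|_{\zeta=0}\big\langle Y_{1}^{c_{1}\zeta}\cdots
Y_{k}^{c_{k}\zeta}\big\rangle=\sum_{i}c_{i}\langle\log Y_{i}\rangle.
\label{eq:prod}
\end{equation}
Obtaining entropy inequalities from such analytic families is the method of
\cite{W15,JRSWW18,SBT17}.

\section{Remainder term for two receivers}\label{sec:main}

Let $E_{F}$ denote the entanglement of formation, the least average
entanglement entropy over pure-state decompositions. Define
\begin{equation}
E_{B}\equiv\sum_{x}p_{x}E_{F}(K_{x}:B)
\leq\sum_{x}p_{x}\min\{H(\rho^{x}),H(\rho_{B}^{x})\},
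\end{equation}
where $E_{F}(K_{x}:B)$ is evaluated after applying $\mathcal{N}$ to $T_{x}$.

\begin{theorem}\label{thm:main}
Let $\{p_{x},\rho^{x}\}$ be a finite ensemble on $S$, let $r$ be admissible,
and let $s>0$. There is a measurement of $S$ such that, for every channel
$\mathcal{N}_{S\rightarrow AB}$,
\begin{equation}
L_{s}\leq\Delta_{A}+\Gamma_{B}+2\sqrt{\frac{\Delta_{A}\Gamma_{B}}{s}}+E_{B}.
\label{eq:main}
\end{equation}
If the states $\rho^{x}$ are pure, then $E_{B}=0$.
\end{theorem}

The proof moves between two scales of norms on $K\otimes B$. For
$\theta\in[0,1]$, put $q=2/(1+\theta)$. Let $\Vert u\Vert_{[\theta]}$ be the
Schatten $q$-norm of $u$ viewed as a matrix, that is, the $\ell_{q}$ norm of
its Schmidt coefficients. Let
\begin{equation}
\Vert u\Vert_{\{\theta\}}\equiv
\Big(\sum_{x}\Vert P_{x}u\Vert_{[\theta]}^{q}\Big)^{1/q}.
\end{equation}
At $\theta=0$ both are the Hilbert norm. The first norm measures entanglement
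with $B$, while the second also charges for spreading over many labels. The
receiver $B$ converts a bound on the first into a bound on the second, at a
price proportional to $\theta$. The witness converts it back and lowers
$\theta$ slightly. This lets us use the witness many times while paying
$\Delta_{A}$ only once.

\begin{lemma}\label{lem:step}
Suppose that $r$ is admissible. Let $\re\zeta=1/2$ and $\theta\in[0,1]$, and
put $\theta^{+}\equiv\gamma+(1-\gamma)\theta$. Then for all $u\in K\otimes B$,
\begin{align}
\Vert\Omega_{B}^{\theta\zeta}\sigma_{B}^{-\theta\zeta}u\Vert_{\{\theta\}}
& \leq\Vert u\Vert_{[\theta]},\label{eq:stepB}\\
\Vert\Lambda^{-(1-\theta)\zeta}G^{-\theta^{+}\zeta}u\Vert_{[\theta]}
& \leq\Vert u\Vert_{\{\theta^{+}\}}.\label{eq:stepW}
\end{align}
\end{lemma}

\begin{proof}
Imaginary powers of $\sigma_{B}$ and $\Lambda$ are contractions for every norm
$\Vert\cdot\Vert_{[\theta]}$. Imaginary powers of $\Omega_{B}$ and $G$ are
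contractions for every norm $\Vert\cdot\Vert_{\{\theta\}}$. So it suffices to
treat $\zeta=1/2$, and to check the boundary conditions of
Lemma~\ref{lem:stein} at $\eta=0$ and $\eta=1$ only. That lemma applies to both
scales. Indeed, $1/q$ is affine in $\theta$, the norm
$\Vert u\Vert_{\{\theta\}}$ is the Schatten norm of the block-diagonal matrix
$\bigoplus_{x}P_{x}u$, and restriction to diagonal blocks is a contraction for
every Schatten norm.

For \eqref{eq:stepB}, use the family $\Omega_{B}^{\eta/2}\sigma_{B}^{-\eta/2}$.
At $\eta=0$ it is a contraction for the Hilbert norm. At $\eta=1$ it is enough
to consider products $v\otimes\chi$ of unit vectors, since their convex hull is
the unit ball of $\Vert\cdot\Vert_{[1]}$. By the Cauchy--Schwarz inequality and
$\sum_{x}p_{x}\rho_{B}^{x}=\sigma_{B}$,
\[
\Vert\Omega_{B}^{1/2}\sigma_{B}^{-1/2}(v\otimes\chi)\Vert_{\{1\}}
=\sum_{x}\Vert P_{x}v\Vert\,
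\Vert(p_{x}\rho_{B}^{x})^{1/2}\sigma_{B}^{-1/2}\chi\Vert\leq1.
\]
Interpolation at $\eta=\theta$ gives \eqref{eq:stepB}.

For \eqref{eq:stepW}, use the family
$\Lambda^{-(1-\eta)/2}G^{-(\gamma+(1-\gamma)\eta)/2}$. At $\eta=1$, the
triangle inequality and \eqref{eq:adm} give
\[
\Vert\Pi G^{-1/2}u\Vert_{[1]}\leq\sum_{x}\Vert P_{x}u\Vert_{[1]}
=\Vert u\Vert_{\{1\}}.
\]
At $\eta=0$, write $u=\sum_{b}u_{b}\otimes|b\rangle$ in an orthonormal basis of
$B$. We apply \eqref{eq:wit2}, then Minkowski's inequality for $\kappa\leq2$,
and then $\Vert\cdot\Vert\leq\Vert\cdot\Vert_{[\gamma]}$:
\[
\Vert\Lambda^{-1/2}G^{-\gamma/2}u\Vert
\leq\Big(\sum_{b}\Vert u_{b}\Vert_{(\kappa)}^{2}\Big)^{1/2}
\leq\Big(\sum_{x}\Vert P_{x}u\Vert^{\kappa}\Big)^{1/\kappa}
\leq\Vert u\Vert_{\{\gamma\}}.
\]
At $\eta=\theta$, the interpolated input norm is
$\Vert\cdot\Vert_{\{\theta^{+}\}}$ and the output norm is
$\Vert\cdot\Vert_{[\theta]}$.
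\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the measurement and the witness of Lemma~\ref{lem:witness}. Neither
depends on the channel. Fix an integer $m\geq1$ and put
$\theta_{j}\equiv1-\alpha^{-j}$, so that $\theta_{0}=0$ and
$\theta_{j}=\theta_{j-1}^{+}$. On $K\otimes B$ define
\begin{align}
C_{j}(\zeta) & \equiv\Lambda^{-(1-\theta_{j-1})\zeta}\,G^{-\theta_{j}\zeta}\,
\Omega_{B}^{\theta_{j}\zeta}\,\sigma_{B}^{-\theta_{j}\zeta},\\
M(\zeta) & \equiv C_{1}(\zeta)C_{2}(\zeta)\cdots C_{m}(\zeta)\,
\tau^{\zeta}\hat{\tau}^{-\zeta}.
\end{align}
Let $\re\zeta=1/2$. Lemma~\ref{lem:step} gives
$\Vert C_{j}(\zeta)u\Vert_{[\theta_{j-1}]}\leq\Vert u\Vert_{[\theta_{j}]}$. By
\eqref{eq:isom}, the operator $\tau^{\zeta}\hat{\tau}^{-\zeta}P_{x}$ is a
contraction acting on $K$ alone. Hence
\begin{equation}
\Vert M(\zeta)\xi\Vert\leq\Vert\xi\Vert_{[\theta_{m}]}
\qquad\text{whenever $\xi\in K_{x}\otimes B$ for a single $x$.}
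\label{eq:single}
\end{equation}

We use the receiver $A$ to reduce $T$ to vectors of this kind. For each $x$,
choose a decomposition
\[
\Tr_{A}|T_{x}\rangle\langle T_{x}|=\sum_{k}q_{xk}|\xi_{xk}\rangle\langle\xi_{xk}|
\]
into unit vectors that attains $E_{F}(K_{x}:B)$. The two purifications
$\sum_{k}\sqrt{q_{xk}}\,\xi_{xk}\otimes|k\rangle$ and $T_{x}$ are related by a
partial isometry into $A$. The images $a_{xk}$ of the vectors $|k\rangle$
satisfy
\begin{equation}
T_{x}=\sum_{k}\sqrt{q_{xk}}\,\xi_{xk}\otimes a_{xk},\qquad
\langle a_{xk}|T_{x}\rangle=\sqrt{q_{xk}}\,\xi_{xk},\qquad
\sum_{k}|a_{xk}\rangle\langle a_{xk}|\leq I.\label{eq:frame}
\end{equation}
We will use twice the elementary implication
\begin{equation}
\sum_{i}|a_{i}\rangle\langle a_{i}|\leq I\quad\Longrightarrow\quad
\Big\Vert\sum_{i}u_{i}\otimes a_{i}\Big\Vert^{2}\leq\sum_{i}\Vert u_{i}\Vert^{2},
\label{eq:bessel}
\end{equation}
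which holds because $|i\rangle\mapsto a_{i}$ is a contraction.

For a unit vector with Schmidt decomposition
$\xi=\sum_{i}\lambda_{i}^{1/2}e_{i}\otimes f_{i}$, set
$\xi(\zeta)\equiv\sum_{i}\lambda_{i}^{1/2+\theta_{m}\zeta}e_{i}\otimes f_{i}$.
Then $\Vert\xi(\zeta)\Vert=1$ when $\re\zeta=0$, and
$\Vert\xi(\zeta)\Vert_{[\theta_{m}]}=1$ when $\re\zeta=1/2$. Define
\begin{equation}
T(\zeta)\equiv\sum_{x,k}\sqrt{p_{x}q_{xk}}\,\xi_{xk}(\zeta)\otimes a_{xk},\qquad
f(\zeta)\equiv\langle T|\,M(\zeta)\,\sigma_{A}^{-\zeta}\Omega_{A}^{\zeta}\,
|T(\zeta)\rangle.
\end{equation}
The function $f$ is a finite linear combination of exponentials $e^{c\zeta}$
with real $c$. It is therefore entire and bounded on vertical strips. Also
$f(0)=1$.

Suppose that $\re\zeta=0$. Applying \eqref{eq:bessel} for each $x$ shows that
$\Vert T(\zeta)\Vert\leq1$. All the operators in $f$ are contractions, and so
$|f(\zeta)|\leq1$.

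Suppose that $\re\zeta=1/2$. The vectors
$a_{xk}(\zeta)\equiv\sigma_{A}^{-\zeta}(p_{x}\rho_{A}^{x})^{\zeta}a_{xk}$
satisfy
\[
\sum_{x,k}|a_{xk}(\zeta)\rangle\langle a_{xk}(\zeta)|
\leq\sum_{x}\sigma_{A}^{-\zeta}\,p_{x}\rho_{A}^{x}\,\sigma_{A}^{-\bar{\zeta}}\leq I.
\]
Here the sum runs over $x$ as well as $k$. So \eqref{eq:bessel} and
\eqref{eq:single} give
\[
|f(\zeta)|^{2}\leq\Big\Vert\sum_{x,k}\sqrt{p_{x}q_{xk}}\,
M(\zeta)\xi_{xk}(\zeta)\otimes a_{xk}(\zeta)\Big\Vert^{2}
\leq\sum_{x,k}p_{x}q_{xk}\Vert\xi_{xk}(\zeta)\Vert_{[\theta_{m}]}^{2}=1.
\]

Lemma~\ref{lem:lines} now shows that $\re f'(0)\leq0$. The second identity in
\eqref{eq:frame} gives
\[
\langle T|T'(0)\rangle=\sum_{x,k}p_{x}q_{xk}\langle\xi_{xk}|\xi_{xk}'(0)\rangle
=-\theta_{m}E_{B}.
\]
Together with \eqref{eq:derA}--\eqref{eq:prod}, this yields
\begin{equation}
f'(0)=-\sum_{j=1}^{m}(1-\theta_{j-1})\Tr\{\tau\log\Lambda\}
-\sum_{j=1}^{m}\theta_{j}\Gamma_{B}-\Delta_{A}-\theta_{m}E_{B}\leq0.
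\end{equation}
We have $\sum_{j=1}^{m}(1-\theta_{j-1})=\theta_{m}/\gamma$, as well as
$\theta_{j}\leq\theta_{m}$ and $\Gamma_{B}\geq0$. Dividing by $\theta_{m}$ and
using \eqref{eq:wit1}, we find
\begin{equation}
L_{s}\leq\frac{\Delta_{A}}{1-\alpha^{-m}}+m\Gamma_{B}+E_{B}
\leq\Delta_{A}+\frac{\Delta_{A}}{ms}+m\Gamma_{B}+E_{B},\label{eq:m}
\end{equation}
where the last step uses $\alpha^{m}\geq1+ms$. If $\Delta_{A}=0$, take $m=1$.
If $\Gamma_{B}=0$, let $m\rightarrow\infty$. Otherwise take
$m=\lceil\sqrt{\Delta_{A}/(s\Gamma_{B})}\rceil$. Each case gives
\eqref{eq:main}.
\end{proof}

The iteration was suggested by the approximation of dense objects by low-degree
ones in \cite{CS10,LRS15}. A product of two entropy deficits also appears in
the almost-periodicity theorem of Croot and Sisask \cite{CS10}.

\begin{remark}\label{rmk:sharp}
The coefficients of $\Delta_{A}$ and $\Gamma_{B}$ in \eqref{eq:main} are
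optimal. Take a finite weighted $t$-design of pure states in $\mathbb{C}^{d}$,
with $t=\lceil\alpha\rceil$, and let $r_{x}=\log d$. Every unit vector $\phi$
satisfies $\sum_{x}p_{x}(d\langle\phi|\rho^{x}|\phi\rangle)^{t}\leq t!$, and so
every measurement has $L_{s}\geq\log d-s^{-1}\log t!$. Now send $S$ to $B$ with
probability $\varepsilon$ and to $A$ otherwise, giving the other receiver an
erasure flag. Then $\Delta_{A}=\varepsilon\log d$ and
$\Gamma_{B}=(1-\varepsilon)\log d$. The square root vanishes for
$\varepsilon\in\{0,1\}$, and the claim follows as $d\rightarrow\infty$.
\end{remark}

\section{Consequences for locking and uncertainty relations}\label{sec:cons}

\begin{corollary}\label{cor:acc}
Let $\{p_{x},\rho^{x}\}$ be a finite ensemble of pure states on $S$, and let
$\mathcal{N}_{S\rightarrow AB}$ be a channel.
\begin{enumerate}
\item \textbf{List decoding.} For every $t>0$, some measurement of $S$ outputs
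a list of at most $e^{t}$ labels that misses $X$ with probability at most
\begin{equation}
\frac{2\,[H(X|A)+H(X|B)]}{t}+4\sqrt{\frac{H(X|A)\,H(X|B)}{t}}.
\end{equation}
\item \textbf{Accessible information.} If $r$ is admissible, $n>0$ and
$\sum_{x}p_{x}e^{r_{x}}\leq e^{n}$, then
\begin{equation}
\bar{r}-\acc\leq2(\Delta_{A}+\Gamma_{B})+4\sqrt{n\,\Delta_{A}\Gamma_{B}}+1.
\label{eq:acc}
\end{equation}
In particular, an ensemble of at most $N$ pure states, $N\geq2$, satisfies
\begin{equation}
H(X)-\acc\leq2\,[H(X|A)+H(X|B)]+4\sqrt{H(X|A)\,H(X|B)\log N}+1.\label{eq:accN}
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
We use $\ell\geq0$ and $\E(1-e^{-s\ell})=1-e^{-sL_{s}}\leq sL_{s}$.

For the first part, take $r_{x}=-\log p_{x}$ and $s=1/t$. Then
$\Gamma_{B}=H(X|B)$ and $\Delta_{A}\leq H(X|A)$. The list
$\{x:P(x|z)\geq e^{-t}\}$ has at most $e^{t}$ elements, and it misses $X$
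exactly when $\ell>t$. By Markov's inequality this has probability at most
$sL_{s}/(1-e^{-1})\leq2L_{s}/t$. Now apply Theorem~\ref{thm:main}.

For the second part, take $s=1/n$. For $\ell\geq0$ we have
\[
\ell=\min\{\ell,n\}+\max\{\ell-n,0\}\leq2n(1-e^{-\ell/n})+e^{\ell-n}.
\]
Moreover, $\E\,e^{\ell}\leq\sum_{x}p_{x}e^{r_{x}}\leq e^{n}$. Hence
$\bar{r}-I(X;Z)=\E\,\ell\leq2L_{s}+1$, and Theorem~\ref{thm:main} gives
\eqref{eq:acc}. The choice $r_{x}=-\log p_{x}$ gives \eqref{eq:accN}.
\end{proof}

The first part implies \eqref{eq:intro-list}, the case $H(X|A)=H(X|B)=0$ being
trivial. The second part, with $r_{x}=n=\log d$, gives \eqref{eq:intro-acc}. As
an example, let $\{p_{x},\psi^{x}\}$ be a pure-state ensemble with
$H(X|S)\leq h$, where $h\geq1$. Applying the corollary to the states
$\psi^{x}\otimes\psi^{x}$ shows that two copies can be decoded to a list of
size $\exp O(h^{2}/\delta^{2})$, however strongly one copy is locked.

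The tripartite uncertainty relation of \cite{BCCRR10} concerns two measurements
and their overlap. The next corollary accepts any Shannon uncertainty relation,
for any number of bases.

\begin{corollary}\label{cor:ur}
Let $R$ have dimension $d\geq2$. Choose an orthonormal basis $J$ from a finite
family, with probabilities $\pi_{j}$, and measure $R$ in it with result $Y$.
Suppose that $H(Y|J)\geq c$ for every state of $R$. Then for every state of
$RAB$, the entropies $h_{A}\equiv H(Y|JA)$ and $h_{B}\equiv H(Y|JB)$ satisfy
\begin{equation}
2(h_{A}+h_{B})+4\sqrt{h_{A}h_{B}\log d}\geq c-1.
\end{equation}
\end{corollary}

\begin{proof}
Giving a purifying system to $A$ cannot increase $h_{A}$, so assume that $RAB$
is pure. The measurement then prepares an ensemble of pure states on $S=AB$,
with label $X=(J,Y)$. For $x=(j,y)$ we have $p_{x}\rho^{x}\leq\pi_{j}\sigma$.
So $r_{x}=\log(\pi_{j}/p_{x})$ is admissible, and we may take $n=\log d$. Since
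$J$ is independent of $AB$, we have $\Gamma_{B}=h_{B}$ and
$\Delta_{A}\leq h_{A}$. For the same reason, every measurement of $AB$ has
$\bar{r}-I(X;Z)=H(Y|JZ)\geq c$. Now apply \eqref{eq:acc}.
\end{proof}

\begin{corollary}\label{cor:ssa}
Let $\omega_{RR'}$ be maximally correlated, that is, supported on the span of
the vectors $|x\rangle|x\rangle$ for $x=1,\ldots,d$, where $d\geq2$. Then every
extension $\omega_{RR'A}$ satisfies
\begin{equation}
I(R;R'|A)_{\omega}\geq\frac{E_{F}(R:R')_{\omega}-1}{2+2\sqrt{\log d}}.
\end{equation}
\end{corollary}

\begin{proof}
A purification of $\omega_{RR'A}$ has the form
$\sum_{x}\sqrt{p_{x}}\,|x\rangle|x\rangle\otimes\psi_{AB}^{x}$. Thus
\[
I(R;R'|A)=H(R|A)+H(R|B)=H(X|A)+H(X|B).
\]
Any measurement of $AB$ decomposes $\omega_{RR'}$ into states whose marginals
on $R$ have average entropy $H(X|Z)$. Hence $E_{F}(R:R')\leq H(X)-\acc$. The
claim follows from \eqref{eq:accN} and the arithmetic--geometric mean
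inequality.
\end{proof}

The lower bounds on conditional mutual information in \cite{BCY11,LW14} hold
for all states, but they never exceed the relative entropy of entanglement. For
the maximally correlated states built from locking ensembles, that quantity can
stay bounded while $E_{F}$ is of order $\log d$.

\section{Remainder term for monotonicity under partial trace}\label{sec:pt}

For $m=1$, the first inequality in \eqref{eq:m} holds without the term $E_{B}$
and without admissibility. To see this we measure vectors by their overlaps
with product states. Distance from product or separable states serves as a
potential in a similar way in \cite{BCY11,JWX26}.

\begin{proposition}\label{prop:mixed}
For every finite ensemble, all real numbers $r_{x}$, every $s>0$ and every
channel $\mathcal{N}_{S\rightarrow AB}$, the measurement of
Lemma~\ref{lem:witness} satisfies
\begin{equation}
L_{s}\leq\frac{\alpha}{\alpha-1}\Delta_{A}+\Gamma_{B}.\label{eq:mixed}
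\end{equation}
\end{proposition}

\begin{proof}
For $u\in K\otimes A\otimes B$, let $N_{q}(u)$ be the maximum of
$\Vert\langle\phi\otimes\chi|u\rangle\Vert_{(q)}$ over unit vectors $\phi\in A$
and $\chi\in B$. Define
\[
O(\zeta)\equiv\sigma_{A}^{-\zeta}\Omega_{A}^{\zeta}\,
\sigma_{B}^{-\gamma\zeta}\Omega_{B}^{\gamma\zeta},\qquad
W(\zeta)\equiv\hat{\tau}^{-\zeta}\tau^{\zeta}\,
\Lambda^{-\zeta}G^{-\gamma\zeta}\,O(\zeta).
\]
We claim that $W(\zeta)$ is a contraction for $N_{\infty}$ when $\re\zeta=1/2$.

Given $\phi$ and $\chi$, put
$\phi_{x}\equiv(p_{x}\rho_{A}^{x})^{\bar{\zeta}}\sigma_{A}^{-\bar{\zeta}}\phi$
and $\chi_{x}\equiv(p_{x}\rho_{B}^{x})^{\gamma\bar{\zeta}}
\sigma_{B}^{-\gamma\bar{\zeta}}\chi$. Then
\begin{equation}
\sum_{x}\Vert\phi_{x}\Vert^{2}\leq1,\qquad
\sum_{x}\Vert\chi_{x}\Vert^{2/\gamma}\leq1.\label{eq:lists}
\end{equation}
The first bound is immediate. For the second, take a probability vector
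$(c_{x})$ with positive entries and unit vectors $g_{x}$, and consider
\[
\eta\mapsto\sum_{x}c_{x}^{1-\eta}
\langle g_{x}|(p_{x}\rho_{B}^{x})^{\eta}\sigma_{B}^{-\eta}|\chi\rangle.
\]
This has modulus at most one on $\re\eta=0$, and also on $\re\eta=1/2$ by the
Cauchy--Schwarz inequality. By Lemma~\ref{lem:lines}, the same holds at
$\eta=\gamma\bar{\zeta}$. Optimizing over $g_{x}$ gives
$\sum_{x}c_{x}^{1-\gamma/2}\Vert\chi_{x}\Vert\leq1$, and optimizing over
$c_{x}$ proves the bound.

Now
\[
\Vert P_{x}\langle\phi\otimes\chi|O(\zeta)u\rangle\Vert
=\Vert P_{x}\langle\phi_{x}\otimes\chi_{x}|u\rangle\Vert
\leq\Vert\phi_{x}\Vert\,\Vert\chi_{x}\Vert\,N_{\infty}(u).
\]
Since $1/\kappa=1/2+\gamma/2$, H\"{o}lder's inequality and \eqref{eq:lists}
give $N_{\kappa}(O(\zeta)u)\leq N_{\infty}(u)$. The remaining factors of $W$
act on $K$ alone. By \eqref{eq:wit2}, $\Lambda^{-\zeta}G^{-\gamma\zeta}$ is a
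contraction from $N_{\kappa}$ to $N_{2}$. By \eqref{eq:isom},
$\hat{\tau}^{-\zeta}\tau^{\zeta}$ is a contraction from $N_{2}$ to
$N_{\infty}$. This proves the claim.

Let $f_{k}(\zeta)\equiv\langle W(\zeta)^{k}\rangle$. Then $f_{k}(0)=1$, and
$|f_{k}|\leq1$ on the imaginary axis. All norms in finite dimensions are
equivalent, so the claim gives $|f_{k}|\leq C$ on $\re\zeta=1/2$, with $C$
independent of $k$. Lemma~\ref{lem:lines} and
\eqref{eq:derA}--\eqref{eq:prod} give
\[
k\,\big[-\Tr\{\tau\log\Lambda\}-\Delta_{A}-\gamma\Gamma_{B}\big]\leq2\log C.
\]
Letting $k\rightarrow\infty$ and using \eqref{eq:wit1} proves \eqref{eq:mixed}.
\end{proof}

At $s=1/n$ the right side of \eqref{eq:mixed} contains $n\Delta_{A}$. So
Proposition~\ref{prop:mixed} says nothing about accessible information once
$\Delta_{A}\geq1$, and the iteration in Theorem~\ref{thm:main} is what crosses
that threshold. The advantage of Proposition~\ref{prop:mixed} is that it can be
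differentiated at a mixed state.

\begin{theorem}\label{thm:pt}
Let $\sigma_{AB}$ be a density operator and let $\alpha>1$. There is a
measurement $\mathcal{M}$ of $AB$, possibly with a continuum of outcomes, such
that \eqref{eq:pt} holds for every density operator $\rho_{AB}$ with
$\supp(\rho_{AB})\subseteq\supp(\sigma_{AB})$.
\end{theorem}

\begin{proof}
Let $\mathfrak{M}$ be the set of positive measures $\nu$ on the unit sphere of
$\supp(\sigma)$ with $\int|\phi\rangle\langle\phi|\,d\nu=\sigma^{0}$. It is
convex and weak-$*$ compact, and each element defines a measurement on
$\supp(\sigma)$. Put $s=\alpha-1$ and
\begin{align*}
g(\rho) & \equiv D(\rho_{B}\Vert\sigma_{B})-\frac{\alpha}{\alpha-1}
\big[D(\rho\Vert\sigma)-D(\rho_{A}\Vert\sigma_{A})\big],\\
Q(\nu,\rho) & \equiv e^{-sg(\rho)}\int\langle\phi|\rho|\phi\rangle^{\alpha}
\langle\phi|\sigma|\phi\rangle^{1-\alpha}\,d\nu(\phi).
\end{align*}
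The function $Q$ is affine and continuous in $\nu$. We must find one $\nu$ with
$Q(\nu,\rho)\geq1$ for all $\rho$.

For an ensemble with average $\sigma$, apply Proposition~\ref{prop:mixed} with
$r_{x}=g(\rho^{x})$. The right side of \eqref{eq:mixed} is then zero, so some
$\nu\in\mathfrak{M}$ satisfies
\begin{equation}
\sum_{x}p_{x}Q(\nu,\rho^{x})=e^{-sL_{s}}\geq1.\label{eq:avg}
\end{equation}

Now take arbitrary states $\rho^{1},\ldots,\rho^{k}$ supported in
$\supp(\sigma)$ and a probability vector $\mu$. For small $\varepsilon>0$, give
$\rho^{x}$ the weight $\varepsilon\mu_{x}$, and give the weight $1-\varepsilon$
to the state
\[
\tilde{\rho}\equiv\frac{\sigma-\varepsilon\sum_{x}\mu_{x}\rho^{x}}{1-\varepsilon}.
\]
This ensemble has average $\sigma$. For a constant $c$ independent of
$\varepsilon$, we have
$(1-c\varepsilon)\sigma\leq\tilde{\rho}\leq(1+c\varepsilon)\sigma$. Under any
measurement, the likelihood ratio of $\tilde{\rho}$ to $\sigma$ is therefore
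within $c\varepsilon$ of one, and it has mean one. Also,
$-g(\tilde{\rho})\leq\frac{\alpha}{\alpha-1}D(\tilde{\rho}\Vert\sigma)
=O(\varepsilon^{2})$. Hence $Q(\nu,\tilde{\rho})\leq1+O(\varepsilon^{2})$,
uniformly in $\nu$. Substitute this in \eqref{eq:avg}, divide by $\varepsilon$
and let $\varepsilon\rightarrow0$. We obtain
\[
\max_{\nu\in\mathfrak{M}}\sum_{x=1}^{k}\mu_{x}Q(\nu,\rho^{x})\geq1.
\]
This holds for every $\mu$, so by the minimax theorem one $\nu$ has
$Q(\nu,\rho^{x})\geq1$ for all $x$. The closed sets
$\{\nu:Q(\nu,\rho)\geq1\}$ thus have the finite intersection property. By
compactness they have a common element.
\end{proof}

Summing over many receivers gives a dimension-free form of quantum Darwinism.

\begin{corollary}\label{cor:darwin}
Let $\sigma$ be a density operator on $B_{1}\cdots B_{k}$ and let $\alpha>1$.
There is a joint measurement $\mathcal{M}$ such that every state $\rho$ with
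$\supp(\rho)\subseteq\supp(\sigma)$ satisfies
\begin{equation}
\frac{1}{k}\sum_{i=1}^{k}D(\rho_{B_{i}}\Vert\sigma_{B_{i}})\leq
D_{\alpha}\big(\mathcal{M}(\rho)\Vert\mathcal{M}(\sigma)\big)
+\frac{\alpha}{\alpha-1}\cdot\frac{D(\rho\Vert\sigma)}{k}.
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pt} with $A=B_{1}\cdots B_{i-1}$ and $B=B_{i}$ to get a
measurement $\mathcal{M}_{i}$. The left sides of \eqref{eq:pt} sum to
$D(\rho\Vert\sigma)$. Let $\mathcal{M}$ choose $i$ uniformly, record it and
perform $\mathcal{M}_{i}$. By convexity of the exponential, its R\'{e}nyi
divergence is at least the average of those of the $\mathcal{M}_{i}$.
\end{proof}

\section{Failure of the equivalence with strong subadditivity}\label{sec:fail}

Take $S=AB$ and $r=0$ in Proposition~\ref{prop:mixed}. The result is a
refinement of concavity of conditional entropy:
\begin{equation}
I(X;B|A)\geq\frac{\alpha-1}{\alpha}\Big[I(X;B)
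-\sup D_{\alpha}(P_{XZ}\Vert P_{X}\times P_{Z})\Big],\label{eq:conc}
\end{equation}
where the supremum is over measurements of $AB$. For the Petz remainder terms
of \cite{BLW15}, concavity implies strong subadditivity, in which $X$ is
replaced by a quantum system $R$. The next proposition rules this out for
\eqref{eq:conc}. It does so for any positive constant in front, and for any
divergence bounded by the max-relative entropy. The example is an antisymmetric
state, as in \cite{CSW12}.

\begin{proposition}\label{prop:fail}
For every integer $j\geq1$ there is a state $\omega_{RAB}$ with
\[
I(R;B|A)=I(R;A|B)\leq\log3,\qquad I(R;B)\geq\log(j+1),
\]
such that every measurement of $AB$ gives
$\omega_{RZ}\leq2\,\omega_{R}\otimes\omega_{Z}$.
\end{proposition}

\begin{proof}
Let $d=4j$, and let $\omega$ be maximally mixed on the antisymmetric subspace
of $2j+1$ copies of $\mathbb{C}^{d}$. One copy is $R$, while $A$ and $B$ have
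$j$ copies each. Any $i$ copies are maximally mixed on their antisymmetric
subspace, of dimension $\binom{d}{i}$. So the mutual information between $R$
and $i$ other copies is $\log\frac{d(i+1)}{d-i}$. This gives
$I(R;B)\geq\log(j+1)$, and both conditional mutual informations equal
$\log\frac{3(2j+1)}{2(j+1)}\leq\log3$.

Let $\phi$ be an antisymmetric unit vector of $AB$, and let $c^{\dagger}(v)$ be
the fermionic creation operator. Then
$\langle v\otimes\phi|\omega|v\otimes\phi\rangle$ is a constant multiple of
$\Vert c^{\dagger}(v)\phi\Vert^{2}$. The latter is at most one for unit $v$,
and its sum over an orthonormal basis is $d-2j$. The conditional state of $R$
is therefore at most $I/(d-2j)=2\omega_{R}$. On the support of $\omega_{AB}$,
every measurement operator is a positive combination of projections onto such
vectors $\phi$, and the claim follows.
\end{proof}

\begin{remark}
We do not know whether the square root or the term $E_{B}$ in \eqref{eq:main}
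is necessary. In particular, we have not shown that locking by arbitrary mixed
states cannot be broadcast. The strongest statement compatible with
Remark~\ref{rmk:sharp} would be
\[
I(X;A)+I(X;B)\leq I(X;AB)+\acc
\]
for all ensembles on $AB$. This remains open. Proposition~\ref{prop:fail} shows
that a proof would have to use that $X$ is classical.
\end{remark}

\appendix

\section{Auxiliary lemmas from interpolation theory}

\begin{lemma}[Hadamard's three-lines theorem]\label{lem:lines}
Let $f$ be entire and bounded on the strip $0\leq\re\zeta\leq1/2$. Suppose that
$|f|\leq1$ on $\re\zeta=0$ and $|f|\leq C$ on $\re\zeta=1/2$. Then
$|f(\zeta)|\leq C^{2\re\zeta}$ on the strip. In particular, if $f(0)=1$, then
$\re f'(0)\leq2\log C$.
\end{lemma}

\begin{lemma}[Stein's theorem for Schatten norms \cite{Ste56,PX03,Bei13}]
\label{lem:stein}
Let $\Phi(\eta)$ be an entire family of linear maps between spaces of
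rectangular matrices, bounded on the strip $0\leq\re\eta\leq1$. Let
$p_{0},p_{1},q_{0},q_{1}\in[1,\infty]$. Suppose that, for $i=0,1$ and
$\re\eta=i$, the map $\Phi(\eta)$ is a contraction from the Schatten
$p_{i}$-norm to the Schatten $q_{i}$-norm. Then for $\theta\in[0,1]$, the map
$\Phi(\theta)$ is a contraction from the Schatten $p$-norm to the Schatten
$q$-norm, where
\[
\frac{1}{p}=\frac{1-\theta}{p_{0}}+\frac{\theta}{p_{1}},\qquad
\frac{1}{q}=\frac{1-\theta}{q_{0}}+\frac{\theta}{q_{1}}.
\]
\end{lemma}

\end{document}
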